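\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\FSP}{\mathrm{FSP}}

\title{Equal Shares, Exactly: Finite-Sample Validity and Parity in Fairness-Adjusted Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selective classification with control of the false selection rate (FSR) in protected groups. The FASI algorithm of Rava, Sun, James and Tong has a stable version that pools calibration and test scores. Its existing guarantee concerns a modified FSR and contains a residual term. We prove that this version controls the ordinary FSR at the nominal level, for all sample sizes and under exchangeability alone, and that the bound is sharp. We then give a randomized adjustment that makes the FSRs of all groups exactly equal in finite samples. One form of the adjusted algorithm also controls the overall FSR, which answers a question left open by those authors. Under a crossing condition, these guarantees cost no power asymptotically.
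\end{abstract}

\section{Introduction}

A classifier used in lending or criminal justice need not decide every case. It can act on the clear cases and refer the rest to a person. Its reliability is then measured by the false selection rate (FSR), the expected share of errors among the decisions it makes. Because these errors can fall more heavily on one protected group than on another, \citet{Rava} proposed the fairness-adjusted selective inference (FASI) algorithm. FASI turns black-box scores into R-values and aims to keep the FSR of every group below a level $\alpha$.

The \emph{standard} version of FASI estimates the fraction of selected individuals from the test sample alone. It is now known to control the FSR at level $\alpha$, because it is an instance of conformal selection \citep{JC,SCIP}. The \emph{stable} version estimates this fraction from the calibration and test samples together. \citet{Rava} recommend it for small test samples and use it in their main simulations. Yet their main theorem bounds only a modified FSR for this version, with a residual that does not vanish when the test sample stays small.

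A second gap concerns fairness itself. A common upper bound does not make the group-wise rates equal, and it does not bound the rate in the whole population. Obtaining equal rates together with overall control in finite samples is posed as an open problem in \citet[Remark 3]{Rava}.

This article closes both gaps. First, we prove that stable FASI satisfies $\FSR\le\alpha$ in every group, with no residual, no multiplicative factor and no change to the error rate (Theorem~\ref{thm:stable}). The cutoff must be searched for among scores above $1/2$, a convention that both versions need (Remark~\ref{rem:clip}). Second, we construct an equalized algorithm whose group-wise FSRs coincide exactly and whose overall FSR is at most $\alpha$ (Theorem~\ref{thm:parity}). Third, we show that the equalized algorithm asymptotically makes the same decisions as the oracle threshold rule (Proposition~\ref{prop:power}).

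Section~\ref{sec:form} formulates the problem. Section~\ref{sec:method} presents the algorithms, the theory and related work. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:form}

Individual $i$ has features $X_i$, a label $Y_i$ and a protected attribute $A_i$ in a finite set $\mathcal A$. Group $a$ has a labeled calibration set $\mathcal D_a^{cal}$ of size $n_a$ and an unlabeled test set $\mathcal D_a^{test}$ of size $m_a\ge1$. We condition throughout on the training data and on the group memberships.

\subsection{Background: false selection rates in protected groups}

Fix a class $c$. Let $S_i\in[0,1]$ be a trained confidence score for this class, and put $E_i=\II(Y_i\ne c)$. We call $i$ a \emph{null} if $E_i=1$. A selection rule assigns a set $\mathcal S_a\subset\mathcal D_a^{test}$ to class $c$. For a set $\mathcal S$, let $\FSP(\mathcal S)=\sum_{j\in\mathcal S}E_j/(|\mathcal S|\vee1)$. The group-wise and overall rates are
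\[
\FSR_a=\EE\,\FSP(\mathcal S_a),\qquad
\FSR_{\rm all}=\EE\,\FSP\Big(\bigcup_{a\in\mathcal A}\mathcal S_a\Big).
\]
We only select scores above $1/2$, so selections for different classes cannot overlap when the class scores sum to one.

\begin{assumption}\label{as:ex}
The joint law of the pairs $(S_i,E_i)$ is invariant under every permutation that maps each set $\mathcal D_a^{cal}\cup\mathcal D_a^{test}$ to itself.
\end{assumption}

This holds for i.i.d.\ data with any separately trained score. Ties are allowed, and the score need not be accurate.

\subsection{Existing guarantees: issues and roadmap}

Theorem 1 of \citet{Rava} states that $\FSR_a\le\gamma_{c,a}\alpha$ for the standard version. For the stable version it states that
\begin{equation}\label{eq:old}
\EE\left[\frac{\sum_{j\in\mathcal S_a}E_j}{|\mathcal S_a|+1}\right]
\le\gamma'_{c,a}\,\alpha+\frac\alpha2\,\EE|\mathtt{RES}-1|.
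\end{equation}
Here $\gamma_{c,a}$ and $\gamma'_{c,a}$ depend on the unknown distribution, and $\mathtt{RES}$ is a ratio of test and calibration error odds at the cutoff. The loss in \eqref{eq:old} is substantial for small test samples. When $m_a=1$, the left side is only $\FSR_a/2$, and $\mathtt{RES}=0$ unless the test individual is falsely selected.

Our first goal is to replace \eqref{eq:old} by $\FSR_a\le\alpha$. Our second is a rule that retains the power of FASI and satisfies
\begin{equation}\label{eq:goal}
\FSR_a=\FSR_b\le\alpha\quad\text{for all }a,b\in\mathcal A,
\qquad \FSR_{\rm all}\le\alpha,
\end{equation}
under every distribution allowed by Assumption~\ref{as:ex}.

\section{Methodology}\label{sec:method}

\subsection{The R-values and the equalized algorithm}

Consider one group with $n\ge0$ labeled and $m\ge1$ unlabeled individuals. For a threshold $t$, define
\begin{align*}
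x(t)&=1+\#\{\text{labeled nulls with }S_i\ge t\},\\
y(t)&=\#\{\text{unlabeled individuals with }S_i\ge t\},\\
k(t)&=\#\{\text{individuals of either kind with }S_i\ge t\}.
\end{align*}
The standard and stable estimates of the FSP, and a floored variant with an integer parameter $1\le h\le n+1$, are
\begin{equation}\label{eq:Q}
Q^{\rm std}=\frac{x/(n+1)}{y/m},\qquad
Q^{\rm stb}=\frac{x/(n+1)}{(k+1)/(n+m+1)},\qquad
Q^{(h)}=\frac{(x\vee h)/(n+1)}{y/m}.
\end{equation}
Division by zero gives $+\infty$. For a choice of $Q=Q(x,y,k)$ and a level $\alpha\in(0,1)$, FASI computes the cutoff
\begin{equation}\label{eq:tau}
\tau=\min\big\{t>1/2:\ t\text{ is one of the $n+m$ scores},\ Q(x(t),y(t),k(t))\le\alpha\big\},
\end{equation}
with $\min\emptyset=\infty$. It selects the unlabeled individuals with $S_j\ge\tau$. Equivalently, it selects $j$ when its R-value, the minimum of $Q$ over the scores in $(1/2,S_j]$, is at most $\alpha$.

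\begin{remark}\label{rem:clip}
The displayed definition in \citet{Rava} minimizes over all scores at most $S_j$, and afterwards discards individuals with $S_j\le1/2$. It agrees with \eqref{eq:tau} whenever its unrestricted cutoff exceeds $1/2$. Otherwise the inequality $Q\le\alpha$, which their proof uses at the final cutoff, can fail. Example~\ref{ex:clip} shows that FSR control can then fail for both versions. We therefore always use \eqref{eq:tau}.
\end{remark}

Two further statistics are needed for equalization. When the selection is nonempty, let
\[
\hat r=\frac{x(\tau)/(n+1)}{y(\tau)/m}.
\]
An \emph{audit run} uses $n+1$ labeled and $m-1$ unlabeled individuals, and moves the added one from $x$ to $y$:
\begin{align*}
x'(t)&=\#\{\text{labeled nulls with }S_i\ge t\},\\
y'(t)&=1+\#\{\text{unlabeled individuals with }S_i\ge t\}.
\end{align*}
It computes $\tau'$ from \eqref{eq:tau} with $(x',y',k)$, keeping the same function $Q$ and the same constants $n,m$. Its output is
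\[
\phi=\frac{x'(\tau')/(n+1)}{y'(\tau')/m},
\]
which is zero if $\tau'=\infty$.

\begin{algo}[Equalized FASI]\label{alg}
Suppose that $|\mathcal A|\ge2$ and that every $n_a\ge1$. Fix a level $\beta\in(0,1)$. For each group fix one of the functions in \eqref{eq:Q}, with $(n,m)=(n_a-1,m_a)$.
\begin{enumerate}
\item \emph{Decision run.} In each group, drop one calibration individual uniformly at random and run FASI at level $\beta$. Record the selection $\widetilde{\mathcal S}_a$ and the statistic $\hat r_a$.
\item \emph{Audit run.} In each group, restore that individual, drop one test individual uniformly at random, and compute $\phi_a$ at level $\beta$.
\item \emph{Release.} If $\widetilde{\mathcal S}_a\neq\emptyset$, set $\mathcal S_a=\widetilde{\mathcal S}_a$ with probability
\[
\min\Big\{1,\ \frac{\min_{b\ne a}\phi_b}{\hat r_a}\Big\}.
\]
In all other cases set $\mathcal S_a=\emptyset$.
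\end{enumerate}
\end{algo}

\subsection{Why the algorithms work}

Both of our results start from an exact identity.

\begin{lemma}\label{lem:id}
Take $n+m$ exchangeable pairs $(S_i,E_i)$. Compute $\FSP$ and $\hat r$ with $n$ of them labeled, and compute $\phi$ with $n+1$ of them labeled, using the same $Q$ and level. For every bounded measurable $g$,
\begin{equation}\label{eq:id}
\EE\{\FSP\cdot g(\hat r)\}=\EE\{\phi\,g(\phi)\},
\end{equation}
where the product on the left is zero if nothing is selected. The identity also holds conditionally on the multiset of pairs.
\end{lemma}

Taking $g=1$ gives $\FSR=\EE\phi$. For the standard and floored versions $\phi\le\alpha$ always holds, so validity is immediate. For the stable version we only have
\[
\phi\le\alpha\cdot\frac{\{k(\tau')+1\}/(n+m+1)}{y'(\tau')/m}.
\]
The last factor can be much larger than one, and $\tau'$ depends on the same split as $y'$. Bounding $\EE\phi$ in spite of this is the main difficulty.

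Taking $g(r)=\min(1,L/r)$ explains the release step. Releasing a selection with this probability changes its FSR to $\EE\min(\phi,L)$. If $L$ is the smallest audit statistic of the other groups, this value is the same for every group.

\subsection{Theory on FSR control and equalization}

\begin{theorem}\label{thm:stable}
Suppose that the calibration and test pairs $(S_i,E_i)$ of group $a$ are exchangeable. For all $n_a\ge0$, $m_a\ge1$ and $\alpha\in(0,1)$, the stable version of FASI satisfies
\[
\FSR_a\le\alpha .
\]
For each fixed $m_a$ and $\alpha$, the supremum of $\FSR_a$ over $n_a$ and over exchangeable laws equals $\alpha$.
\end{theorem}

The proof does not bound the residual in \eqref{eq:old}. It averages over the allocation of the non-nulls to the two samples. It then dominates this average by a concave potential that is a backward supermartingale in the allocation of the nulls.

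\begin{theorem}\label{thm:parity}
Under Assumption~\ref{as:ex}, Algorithm~\ref{alg} has the following properties.
\begin{description}
\item[(a)] With the standard, stable or floored estimates,
\[
\FSR_a=\EE\min_{b\in\mathcal A}\phi_b\le\beta\qquad\text{for every }a\in\mathcal A.
\]
\item[(b)] With the floored estimates $Q^{(h_a)}$, where $1\le h_a\le n_a$,
\[
\FSR_{\rm all}\le\EE\max_{a\in\mathcal A}\FSP(\mathcal S_a)\le\beta(1+\epsilon),
\qquad
\epsilon=\frac12\sum_{a\in\mathcal A}\sqrt{\frac{n_a+m_a}{m_ah_a}} .
\]
In particular, the choice $\beta=\alpha/(1+\epsilon)$ achieves \eqref{eq:goal}.
\end{description}
\end{theorem}

The groups may differ in size, prevalence and score distribution. Since part (b) bounds the expected maximum, it also covers any union of groups, including one chosen from the data.

\begin{remark}
With the standard or floored estimates, withholding is rare when the error constraints bind. Suppose that there are no ties, and that each audit cutoff is finite and is not the smallest retained score above $1/2$. The next lower score violates the constraint, which forces $x'(\tau')+1>\beta(n+1)y'(\tau')/m$. Writing $x'_b$ for $x'(\tau')$ in group $b$, we get $\phi_b\ge\beta x'_b/(x'_b+1)$. Since $\hat r_a\le\beta$, each selection is withheld with conditional probability at most $\max_b1/(x'_b+1)$.
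\end{remark}

\subsection{Connections to existing work}

Level-$\alpha$ control for the standard version is not new. It is a case of conformal selection with clipped scores \citep{JC}, a connection made explicit by \citet{SCIP}. Multi-class procedures with finite-sample control are given by \citet{ZS}, \citet{Gazin} and \citet{SX}. These are procedures of Benjamini--Hochberg type, whose denominator is the actual number of test selections. Their guarantees do not cover the pooled denominator. To our knowledge, \eqref{eq:old} was the only finite-sample bound for it.

\citet{MR} give upper and lower bounds on the false discovery rate in semi-supervised testing, which coincide for special levels. For randomized conformal p-values, \citet[Theorem 4]{SCIP} state a lower bound exponentially close to $\alpha$, under i.i.d.\ error indicators and a condition on the null proportion. Applied by group, this gives approximate parity without overall control. \citet{LZ} control group-wise and overall false discovery rates together using e-values, but do not equalize them. Theorem~\ref{thm:parity} gives exact equality and overall control simultaneously.

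Randomizing or withholding decisions to equalize error rates is an established idea when the distribution is known \citep{Hardt,Pleiss,Canetti}. \citet{Zeng} study optimal classifiers under predictive parity. The distribution-free methods of \citet{FaiREE} and \citet{HZ} guarantee fairness up to a tolerance, with high probability. Our release rule needs neither the distribution nor a tolerance.

Among our tools, Lemma~\ref{lem:id} is a weighted form of the leave-one-out calculation used in conformal testing \citep{JC,Marandon}. Backward martingales for error control come from \citet{Storey}. The ratio martingale in the proof of Theorem~\ref{thm:parity}(b) is that of \citet{BC} and \citet{WBC}, also used by \citet{Rava}. The new ingredients are Lemmas~\ref{lem:key} and~\ref{lem:pot} and the use of audit runs for equalization.

\subsection{Comparison with the oracle rule}

For group $a$, define
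\[
D_a(t)=\PP(S\ge t,E=1\mid A=a)-\alpha\,\PP(S\ge t\mid A=a).
\]

\begin{assumption}\label{as:cross}
The pairs in each group are i.i.d.\ from a fixed law with continuous score distribution. There is $t_a\in(1/2,1)$ such that $D_a>0$ on $[1/2,t_a)$ and $D_a$ takes a negative value in every interval $(t_a,t_a+\delta)$, $\delta>0$.
\end{assumption}

This is the type of crossing condition used in the asymptotic analysis of \citet{Rava}. The oracle rule $\II(S_j\ge t_a)$ is the most liberal threshold rule above $1/2$ with $\PP(E=1\mid\text{selected},A=a)\le\alpha$.

\begin{proposition}\label{prop:power}
Let Assumptions~\ref{as:ex} and~\ref{as:cross} hold, with $\mathcal A$ fixed. Let all $n_a,m_a\to\infty$, let $\beta\to\alpha$, and let $h_a/n_a\to0$ if floors are used. Then the common FSR of Algorithm~\ref{alg} tends to $\alpha$. In each group, the fraction of test individuals on which it disagrees with the oracle rule tends to zero in probability.
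\end{proposition}

For example, put $\eta_a=1/n_a+1/m_a$ and $h_a=\min\{n_a,\lceil n_a\sqrt{\eta_a}\,\rceil\}$. Then $h_a/n_a\to0$, and eventually $\epsilon\le\frac12\sum_a\eta_a^{1/4}\to0$. With $\beta=\alpha/(1+\epsilon)$, one rule satisfies \eqref{eq:goal} at all sample sizes and has the oracle's limiting selection rate.

\section{Examples}\label{sec:ex}

\begin{example}[Sharpness]\label{ex:sharp}
Take $n+m$ individuals in uniformly random order, all with scores above $1/2$, of whom $N_0=\lfloor\alpha(n+1)\rfloor$ are nulls. If the test set contains a null, then $Q^{\rm stb}\le N_0/(n+1)\le\alpha$ at the smallest score, so the whole test set is selected. Hence the FSP always equals the fraction of nulls in the test set. The FSR is $N_0/(n+m)$, which tends to $\alpha$ as $n\to\infty$.
\end{example}

\begin{example}[The range of the cutoff]\label{ex:clip}
In the same population, give the nulls score $0.6$ and everyone else score $0.4$. If the test set contains a null, then $Q^{\rm std}$ and $Q^{\rm stb}$ are at most $\alpha$ at $t=0.4$. Minimizing over all scores and then discarding scores at most $1/2$ therefore selects exactly the test nulls. The FSR tends to $1-(1-\alpha)^m$ as $n\to\infty$, which exceeds $\alpha$ for $m\ge2$.
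\end{example}

\begin{example}[Overall control needs an adjustment]
Take $G$ independent groups consisting of nulls, with continuous i.i.d.\ scores above $1/2$. Let $m_a=1$ and let $\alpha(n_a+1)$ be an integer. Standard FASI selects each test individual with probability $\alpha$. Thus $\FSR_a=\alpha$ for all $a$, but $\FSR_{\rm all}=1-(1-\alpha)^G$.
\end{example}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:stable} shows that the stable R-value has the same finite-sample guarantee as the standard one, so users need not trade validity for stability.

Theorem~\ref{thm:parity} equalizes expectations over the data and the randomization. It does not equalize realized error proportions. Exact parity also has a cost outside Assumption~\ref{as:cross}. If one group can rarely be selected, or is almost never misclassified, Algorithm~\ref{alg} withholds most decisions in the other groups. Some such cost is unavoidable, because a group without nulls forces every FSR to be zero under parity. Where this cost is unacceptable, the upper bounds of Theorem~\ref{thm:stable} are the more suitable guarantee.

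We have proved overall control only for the floored estimate, and we do not claim that the correction $\epsilon$ is optimal. A comparable overall bound for the stable estimate remains open.

\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Canetti et~al.(2018)]{Canetti} Canetti, R., Cohen, A., Dikkala, N., Ramnarayan, G., Scheffler, S. and Smith, A. (2018). From soft classifiers to hard decisions: how fair can we be? arXiv:1810.02003.
\bibitem[Gazin et~al.(2024)]{Gazin} Gazin, U., Heller, R., Marandon, A. and Roquain, E. (2024). Selecting informative conformal prediction sets with false coverage rate control. arXiv:2403.12295.
\bibitem[Hardt et~al.(2016)]{Hardt} Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. \emph{NeurIPS}.
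\bibitem[Hou and Zhang(2024)]{HZ} Hou, X. and Zhang, L. (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
\bibitem[Jin and Cand\`es(2023)]{JC} Jin, Y. and Cand\`es, E. J. (2023). Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.} 24.
\bibitem[Li and Zhang(2023)]{LZ} Li, G. and Zhang, X. (2023). A general framework for multiple testing via e-value aggregation and data-dependent weighting. arXiv:2312.02905.
\bibitem[Li et~al.(2022)]{FaiREE} Li, P., Zou, J. and Zhang, L. (2022). FaiREE: fair classification with finite-sample and distribution-free guarantee. arXiv:2211.15072.
\bibitem[Li et~al.(2026)]{SCIP} Li, W., Zhao, G., Guo, X. and Sun, W. (2026). Conformalized large-scale selective inference with informative and trustworthy prediction sets. arXiv:2605.27012.
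\bibitem[Marandon et~al.(2024)]{Marandon} Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.} 52, 157--183.
\bibitem[Mary and Roquain(2022)]{MR} Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. \emph{Electron. J. Stat.} 16, 4926--4981.
\bibitem[Pleiss et~al.(2017)]{Pleiss} Pleiss, G., Raghavan, M., Wu, F., Kleinberg, J. and Weinberger, K. Q. (2017). On fairness and calibration. \emph{NeurIPS}.
\bibitem[Rava et~al.(2021)]{Rava} Rava, B., Sun, W., James, G. M. and Tong, X. (2021). A burden shared is a burden halved: a fairness-adjusted approach to classification. arXiv:2110.05720. We refer to the revised version.
\bibitem[Storey et~al.(2004)]{Storey} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.
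\bibitem[Sun and Xia(2025)]{SX} Sun, Y. and Xia, Y. (2025). A unified framework for large-scale classification: error rate control and optimality. arXiv:2504.07321.
\bibitem[Weinstein et~al.(2017)]{WBC} Weinstein, A., Barber, R. F. and Cand\`es, E. J. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.
\bibitem[Zeng et~al.(2022)]{Zeng} Zeng, X., Dobriban, E. and Cheng, G. (2022). Fair Bayes-optimal classifiers under predictive parity. arXiv:2205.07182.
\bibitem[Zhao and Su(2023)]{ZS} Zhao, G. and Su, Z. (2023). Controlling FSR in selective classification. arXiv:2311.03811, first version.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large Supplementary Material\end{center}

Section~\ref{app:A} proves Lemma~\ref{lem:id} and Theorem~\ref{thm:stable}. Section~\ref{app:B} proves Theorem~\ref{thm:parity}, and Section~\ref{app:C} proves Proposition~\ref{prop:power}. We write $[k]=\{1,\dots,k\}$.

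\section{Proof of Theorem \ref{thm:stable}}\label{app:A}

\subsection{Random splits and the proof of Lemma \ref{lem:id}}\label{app:split}

Condition on the multiset of the $N=n+m$ pairs. Number them by decreasing score, breaking ties at random, and condition on the resulting list. By exchangeability, the unlabeled individuals form a uniformly random subset of $[N]$ of the prescribed size. The candidate cutoffs correspond to
\[
\mathcal K=\{k\in[N]:\ S_k>1/2,\text{ and either }k=N\text{ or }S_k>S_{k+1}\}.
\]
For $B\subset[N]$, let $u_k(B)$ be the number of nulls in $[k]\setminus B$, and let $K_k(B)=|[k]\cap B|$.

For a test set $T$ of size $m$, FASI selects $T\cap[\hat k]$, where $\hat k(T)$ is the largest $k\in\mathcal K$ with
\[
Q(u_k(T)+1,K_k(T),k)\le\alpha .
\]
For an unlabeled set $B$ of size $m-1$, the audit run stops at the largest $k\in\mathcal K$ with
\[
Q(u_k(B),K_k(B)+1,k)\le\alpha .
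\]
Call this index $\kappa(B)$. Both indices are zero if no $k$ qualifies.

Let $j\notin B$ be a null and put $T=B\cup\{j\}$. For every $k\ge j$, the two displayed conditions have identical arguments. Hence $\hat k(T)\ge j$ if and only if $\kappa(B)\ge j$. In that case $\hat k(T)=\kappa(B)$ and $\hat r(T)=\phi(B)$. Reindexing the pairs $(T,j)$ by $(B,j)$ gives
\begin{align*}
\EE\{\FSP\cdot g(\hat r)\}
&=\binom Nm^{-1}\sum_{|B|=m-1}\ \sum_{j\notin B}
\frac{E_j\,\II\{j\le\kappa(B)\}}{K_{\kappa}(B)+1}\,g(\phi(B))\\
&=\frac{m}{n+1}\,\EE\left\{\frac{u_\kappa}{K_\kappa+1}\,g(\phi)\right\}
=\EE\{\phi\,g(\phi)\},
\end{align*}
because $\binom N{m-1}/\binom Nm=m/(n+1)$. \qed

\subsection{The main proof}

\begin{lemma}\label{lem:key}
Fix a set of nulls in $[N]$, a set $\mathcal K\subset[N]$ and $\lambda\in(0,1)$. Let $B$ be a uniformly random subset of $[N]$ of size $M$, where $0\le M\le N$. Put
\[
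\kappa=\max\{k\in\mathcal K\cup\{0\}:\ u_k(B)\le\lambda(k+1)\}.
\]
Then
\[
\EE\,\frac{u_\kappa}{K_\kappa+1}\le\lambda\,\frac{N+1}{M+1}.
\]
\end{lemma}

For $Q^{\rm stb}$, the audit index is this $\kappa$, with $M=m-1$ and $\lambda=\alpha(n+1)/(N+1)$. Lemmas~\ref{lem:id} and~\ref{lem:key} give
\[
\FSR=\frac m{n+1}\,\EE\,\frac{u_\kappa}{K_\kappa+1}
\le\frac m{n+1}\cdot\frac{\lambda(N+1)}m=\alpha .
\]
Example~\ref{ex:sharp} proves sharpness. It remains to prove Lemma~\ref{lem:key}.

\subsection{A concave potential}

We use one elementary fact. Suppose that $K$ of $k$ items are marked and that the items are in uniformly random order. Each unmarked item precedes all marked items with probability $1/(K+1)$. Therefore
\begin{equation}\label{eq:first}
\EE(\text{position of the first marked item})=\frac{k+1}{K+1},
\end{equation}
where the position is defined to be $k+1$ if $K=0$.

\begin{lemma}\label{lem:pot}
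Consider a pool of $P\ge0$ items, of which a uniformly random subset of fixed size $w$ is marked. Let $H_W$ be the number of marks among the first $W$ items. There are functions $F_v:[0,\infty)\to[0,\infty)$, $v=0,1,\dots$, depending only on $(P,w)$, with the following properties.
\begin{description}
\item[(i)] $F_v$ is concave and nondecreasing, and $F_v(0)=0$.
\item[(ii)] For integers $0\le W\le P$,
\[
F_v(v+W+1)=\EE\,\frac{v+W+1}{v+H_W+1}.
\]
\item[(iii)] For every real $\ell>0$ and all integers $u,v\ge0$,
\[
(u+v)F_v(\ell u)\ge uF_v(\ell(u-1))+vF_{v-1}(\ell u),
\]
where terms with coefficient zero are omitted.
\end{description}
\end{lemma}

\begin{proof}
Let $\zeta$ be the position of the first marked item in the pool, with $\zeta=P+1$ if $w=0$. Let $Z_v$ be the minimum of $v$ independent uniform variables on $(0,1)$, with $Z_0=1$. Let $\xi_1,\xi_2,\dots$ be further uniform variables. Take $\zeta$, $Z_v$ and the $\xi_i$ independent. For every integer $W\ge0$, including $W>P$, define
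\[
J_{v,W}=\sum_{i=1}^W\II(\xi_i<Z_v),\qquad
F_v(v+W+1)=\EE\min(J_{v,W}+1,\zeta).
\]
Set $F_v(0)=0$ and interpolate linearly. Since $F_v(v+1)=1$, we have $F_v(s)=s/(v+1)$ on $[0,v+1]$.

\emph{Proof of (i).} The slope on $[v+W+1,v+W+2]$ is
\[
\EE\{Z_v\,\II(\zeta\ge J_{v,W}+2)\}.
\]
It is nonnegative and nonincreasing in $W$. It is also at most $\EE Z_v=1/(v+1)$, which is the initial slope.

\emph{Proof of (ii).} Interleave $v$ additional marked items uniformly at random with the first $W$ items of the pool. The number of pool items preceding all the additional items has the law of $J_{v,W}$ and is independent of $\zeta$. So the first marked position has the law of $\min(J_{v,W}+1,\zeta)$. Given $H_W$, the $v+H_W$ marks are uniformly placed among the $v+W$ positions. Now apply \eqref{eq:first}.

\emph{Proof of (iii).} The case $u=0$ is trivial, and the case $v=0$ follows from monotonicity. Assume $u,v\ge1$.

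The variable $J_{v,W+1}$ counts the white balls preceding all black balls in a random ordering of $W+1$ white and $v$ black balls. Deleting the last ball does not change this count. Put $j=v+W+1$. Conditioning on the color of the last ball gives
\[
jF_v(j+1)=(j-v)F_v(j)+vF_{v-1}(j).
\]
With $d_j=F_v(j+1)-F_v(j)$, this says that
\begin{equation}\label{eq:rec}
v\{F_{v-1}(j)-F_v(j)\}=j\,d_j
\end{equation}
for all integers $j\ge v+1$. For $0\le j\le v$ both sides equal $j/(v+1)$. Thus \eqref{eq:rec} holds for all integers $j\ge0$.

Write $s=\ell u=j+\theta$, with $j\ge0$ an integer and $0<\theta\le1$. By linear interpolation and $d_{j+1}\le d_j$,
\[
v\{F_{v-1}(s)-F_v(s)\}=(1-\theta)j\,d_j+\theta(j+1)d_{j+1}\le s\,d_j .
\]
All slopes of $F_v$ to the left of $s$ are at least $d_j$, so
\[
u\{F_v(s)-F_v(s-\ell)\}\ge u\ell\,d_j=s\,d_j .
\]
The last two displays prove (iii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

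Call the members of $B$ marked.

\medskip\noindent\emph{Step 1: reduction to $N\in\mathcal K$.}
The case $\mathcal K=\emptyset$ is trivial. Otherwise let $k_0=\max\mathcal K$. Given $K_{k_0}$, the set $B\cap[k_0]$ is uniform. The special case $N\in\mathcal K$, applied to $[k_0]$, then bounds the desired expectation by $\lambda\,\EE\{(k_0+1)/(K_{k_0}+1)\}$. Let $\zeta_B=\min(B\cup\{N+1\})$. By \eqref{eq:first},
\[
\EE\,\frac{k_0+1}{K_{k_0}+1}=\EE\min(\zeta_B,k_0+1)\le\EE\zeta_B=\frac{N+1}{M+1}.
\]
So we may assume that $N\in\mathcal K$.

\medskip\noindent\emph{Step 2: choice of the pool.}
Put $u^*=\lfloor\lambda(N+1)\rfloor$ and $\ell=1/\lambda-1$. If $u_N\le u^*$, then $\kappa=N$ and $K_\kappa=M$, so the claimed bound holds pointwise.

Otherwise list the nulls in increasing order of index, and let $I+1$ be the position in this list of the $(u^*+1)$th unmarked null. We condition on $u_N>u^*$ and on the value of $I$ for the rest of the proof. This event says exactly that $u^*$ of the first $I$ nulls are unmarked and that the next null is unmarked. Put $v^*=I-u^*$.

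Let the pool consist of all items other than the first $I+1$ nulls. It contains every non-null. It has $P=N-I-1$ items, of which $w=M-v^*$ are marked. The marks in the pool and the marks among the first $I$ nulls are independent uniform subsets of their respective sizes. Let $F_v$ be the functions of Lemma~\ref{lem:pot} for this pool.

Let $\nu(k)$ be the number of nulls in $[k]$. If $\nu(k)>I$, then $u_k\ge u^*+1>\lambda(k+1)$. Hence $\nu(\kappa)\le I$, and $\kappa$ is determined by the marks of the first $I$ nulls.

\medskip\noindent\emph{Step 3: averaging over the non-nulls.}
For $0\le i\le I$, let $U_i$ and $V_i$ be the numbers of unmarked and marked items among the first $i$ nulls. Put $\rho=\nu(\kappa)$. Condition on the marks of the first $I$ nulls, and write $u=U_\rho$, $v=V_\rho$ and $W=\kappa-\rho$. The $W$ non-nulls in $[\kappa]$ are now fixed members of the pool, so $K_\kappa$ has the law of $v+H_W$.

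The inequality $u\le\lambda(\kappa+1)$ is equivalent to $\ell u\le s$, where $s=v+W+1$. By Lemma~\ref{lem:pot}(ii) and (i),
\begin{equation}\label{eq:dom}
\EE\left(\frac{\ell u_\kappa}{K_\kappa+1}\,\Big|\,U_0,\dots,U_I\right)
=\frac{\ell u}{s}\,F_v(s)\le F_v(\ell u)=F_{V_\rho}(\ell U_\rho).
\end{equation}

\medskip\noindent\emph{Step 4: the martingale argument.}
Let $\mathcal F_i=\sigma(U_i,\dots,U_I)$. Given $\mathcal F_i$, the $i$th null is unmarked with probability $U_i/i$. By Lemma~\ref{lem:pot}(iii), $F_{V_i}(\ell U_i)$ is a supermartingale as $i$ decreases from $I$ to $0$. The event $\{\kappa=k\}$ depends only on the counts $u_{k'}$ with $k'\ge k$ and $\nu(k')\le I$, so it belongs to $\mathcal F_{\nu(k)}$. Thus $\rho$ is a stopping time for this backward filtration. Optional stopping and \eqref{eq:dom} give
\begin{equation}\label{eq:os}
\EE\left(\frac{\ell u_\kappa}{K_\kappa+1}\,\Big|\,I\right)\le F_{v^*}(\ell u^*).
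\end{equation}

\medskip\noindent\emph{Step 5: the initial value.}
Put $s^*=v^*+P+1=N-u^*$. Lemma~\ref{lem:pot}(ii) with $W=P$ gives $F_{v^*}(s^*)=s^*/(M+1)$. By monotonicity for $s\le s^*$ and by concavity for $s\ge s^*$,
\[
F_{v^*}(s)\le\frac{\max(s,s^*)}{M+1}.
\]
Since $u^*\le\lambda(N+1)<u^*+1$, both $\ell u^*$ and $s^*$ are at most $(1-\lambda)(N+1)$. The right side of \eqref{eq:os} is therefore at most $(1-\lambda)(N+1)/(M+1)$. Dividing by $\ell=(1-\lambda)/\lambda$ gives the claimed bound for every value of $I$. Together with the pointwise bound on $\{u_N\le u^*\}$, this proves the lemma. \qed

\section{Proof of Theorem \ref{thm:parity}}\label{app:B}

\subsection{Proof of part (a)}

Let $\mathcal M$ be the collection of the multisets of pairs in all groups. By Assumption~\ref{as:ex}, given $\mathcal M$ the groups are arranged independently and uniformly. In either run for group $a$, the dropped pair is uniform on that group's multiset, and given this pair the others are uniformly arranged. Applying Lemma~\ref{lem:id} given the dropped pair, and averaging over it, yields
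\begin{equation}\label{eq:idM}
\EE\{\FSP(\widetilde{\mathcal S}_a)\,g(\hat r_a)\mid\mathcal M\}
=\EE\{\phi_a\,g(\phi_a)\mid\mathcal M\}.
\end{equation}

Given $\mathcal M$, the variable $L_a=\min_{b\ne a}\phi_b$ is independent of both runs in group $a$. Condition on $L_a$, and take $g(r)=\min(1,L_a/r)$ for $r>0$ and $g(0)=0$. Then \eqref{eq:idM} gives
\[
\EE\{\FSP(\mathcal S_a)\mid\mathcal M,L_a\}
=\EE\{\min(\phi_a,L_a)\mid\mathcal M,L_a\}.
\]
Hence $\FSR_a=\EE\min_b\phi_b$.

This value is at most $\EE\phi_a$. For the standard and floored estimates, $\phi_a\le\beta$ by construction. For the stable estimate, $\EE\phi_a=\EE\,\FSP(\widetilde{\mathcal S}_a)\le\beta$ by \eqref{eq:idM} and Theorem~\ref{thm:stable}. \qed

\subsection{Proof of part (b)}

Consider the decision run in one group, with $n=n_a-1$, $m=m_a$, $h=h_a$ and $N=n+m$. Condition as in Section~\ref{app:split}. Form a second list with the nulls first, in their original order, followed by the non-nulls. Let $U_i$ and $V_i$ count the calibration and test individuals among its first $i$ entries. Define
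\[
\Lambda_i=\frac{n+1}{m}\cdot\frac{V_i}{U_i+1},\qquad
\mathcal F_i=\sigma(U_i,\dots,U_N),\qquad
\sigma=\max\{i\ge0:U_i\le h-1\}.
\]
Then $\Lambda_N=1$ and $U_\sigma=h-1$. For $u\ge1$ and $v\ge0$,
\[
\frac u{u+v}\cdot\frac vu+\frac v{u+v}\cdot\frac{v-1}{u+1}=\frac v{u+1}.
\]
Since $U_i\ge1$ for $i>\sigma$, the process $\Lambda_i$ is a martingale as $i$ decreases from $N$ to the stopping time $\sigma$.

Let $\nu(k)$ again be the number of nulls among the first $k$ entries of the score-ordered list. The field $\mathcal F_{\nu(k)}$ determines the status of every non-null and all the counts at indices $k'\ge k$. So it contains $\{\hat k=k\}$, and $\rho=\max\{\nu(\hat k),\sigma\}$ is a backward stopping time.

If the selection is nonempty, it contains $V_{\nu(\hat k)}$ nulls, and its size is at least
\[
\frac{m\,\max\{U_{\nu(\hat k)}+1,h\}}{\beta(n+1)}=\frac{m(U_\rho+1)}{\beta(n+1)} .
\]
Because $V_{\nu(\hat k)}\le V_\rho$, it follows that $\FSP(\widetilde{\mathcal S}_a)\le\beta\Lambda_\rho$. This also holds when the selection is empty.

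Optional stopping gives $\Lambda_\rho=\EE(\Lambda_\sigma\mid\mathcal F_\rho)$ and $\EE\Lambda_\sigma=1$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\EE(\Lambda_\rho-1)_+\le\EE(\Lambda_\sigma-1)_+
=\tfrac12\EE|\Lambda_\sigma-1|\le\tfrac12\sqrt{\operatorname{Var}\Lambda_\sigma}.
\]
The variable $V_\sigma$ counts the test individuals preceding the $h$th calibration individual in a random ordering. It is beta-binomial with $m$ trials and parameters $(h,n+1-h)$, and it equals $m$ if $h=n+1$. Thus
\[
\operatorname{Var}\Lambda_\sigma
=\frac{(n+1)^2}{m^2h^2}\cdot\frac{mh(n+1-h)(n+m+1)}{(n+1)^2(n+2)}
\le\frac{n_a+m_a}{m_ah_a}.
\]

Finally, the FSP of a nonempty union is a weighted average of the group FSPs, and withholding cannot increase a group's FSP. Therefore
\[
\FSR_{\rm all}\le\EE\max_a\FSP(\mathcal S_a)
\le\beta+\sum_a\EE\{\FSP(\widetilde{\mathcal S}_a)-\beta\}_+
\le\beta(1+\epsilon).
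\]
\qed

\section{Proof of Proposition \ref{prop:power}}\label{app:C}

Fix a group and either of its two runs. The condition $Q\le\beta$ can be written as $\hat D(t)\le0$, where $\hat D$ is the numerator in \eqref{eq:Q} minus $\beta$ times the denominator. The Glivenko--Cantelli theorem, with $\beta\to\alpha$ and $h_a/n_a\to0$, gives $\sup_t|\hat D(t)-D_a(t)|\to0$ in probability.

Fix $0<\delta<t_a-1/2$. The continuous function $D_a$ is bounded away from zero on $[1/2,t_a-\delta]$. With probability tending to one, the cutoff therefore exceeds $t_a-\delta$.

Next choose $t\in(t_a,t_a+\delta)$ with $D_a(t)<0$. Then $\PP(S\ge t\mid A=a)>0$. With probability tending to one, $\hat D(t)<0$ and some retained score is at least $t$. The smallest such score has the same counts as $t$, so it satisfies the condition in \eqref{eq:tau}. Hence the set of retained individuals at or above the cutoff contains $\{i:S_i\ge t_a+\delta\}$ and is contained in $\{i:S_i\ge t_a-\delta\}$.

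Now let $\delta\downarrow0$. Since the score distribution is continuous, the decision run disagrees with the oracle on a vanishing fraction of the test set. Moreover, $\hat r_a$ and $\phi_a$ both converge in probability to
\[
\frac{\PP(S\ge t_a,E=1\mid A=a)}{\PP(S\ge t_a\mid A=a)}=\alpha,
\]
because $D_a(t_a)=0$ by continuity. So every release probability tends to one in probability, and the same agreement with the oracle holds for the final decisions.

Finally, $\min_b\phi_b\to\alpha$ in probability. Fatou's lemma gives $\liminf\EE\min_b\phi_b\ge\alpha$, while Theorem~\ref{thm:parity}(a) gives $\EE\min_b\phi_b\le\beta\to\alpha$. \qed

\end{document}
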